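# An Oracle Inequality for Stability-based Tuning of Arbitrary Clustering Algorithms on Log-Concave Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability under sample splitting is widely used to tune clustering methods, although a stable clustering can be wrong. We show that stability does control error when test labels are predicted by nearest neighbors, as in Wu et al. (2016). Consider a mixture of log-concave densities and an arbitrary clustering algorithm. With high probability, the fraction of points split off from their component is at most a factor $A$ times the sum of the observed instability, the error of the supervised nearest-neighbor classifier, and a sampling term. We bound $A$ in every dimension, in terms of the component spectra, the prediction design and the confidence level. For boundedly many clusters and Gaussian components of effective rank much larger than $\log n$, the factor is one, up to a vanishing additive term. Since stability cannot detect merged components, we balance it against the $L_0$ grouping penalty. If the weight on instability is at least $4A$, the resulting rule satisfies a finite-sample oracle inequality over any finite list of algorithms, with the nearest-neighbor error as a remainder. The number of components need not be known.

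**Keywords:** Clustering stability, Log-concave mixture, Nearest neighbor, Oracle inequality, Penalized regression-based clustering.

## 1. Introduction

Clustering methods have tuning parameters, and there are no labels against which to validate them. Penalized regression-based clustering, or PRclust (Pan et al., 2013), is a typical case. It gives each observation $x_i\in\mathbb R^p$ a centroid $\mu_i$ and minimizes

$$\frac12\sum_i\|x_i-\mu_i\|^2+\lambda\sum_{i<j}\min(\|\mu_i-\mu_j\|,\tau).$$

Wu et al. (2016) developed the DC-ADMM algorithm for this problem. They also studied a version in which the number of pairs with $\mu_i\ne\mu_j$ is constrained. Their theory sets this constraint at its unknown true value, and they left the development of tuning criteria from it to future work. In practice they used stability. They clustered two halves of the data separately, gave each test point the cluster of its nearest training point, and measured the agreement.

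Existing theory gives little reason to expect agreement to imply accuracy. Idealized $K$-means is asymptotically stable whenever its population optimum is unique, whether or not $K$ is correct (Ben-David et al., 2006, 2007). Finer results relate rescaled instability to cluster boundaries (Ben-David and von Luxburg, 2008; Shamir and Tishby, 2010). Positive results concern particular methods (Tibshirani and Walther, 2005; Rinaldo et al., 2012; Fu and Perry, 2020), or define the target through stability itself (Wang, 2010). Meilă and Zhang (2021) certify closeness to the optimum of a loss, rather than to the latent labels. The survey of von Luxburg (2010) observes that the effect of the classifier used to transfer labels is unclear.

We show that the nearest-neighbor classifier makes stability informative about the latent labels, whatever algorithm produced the clusters. The reason is that a log-concave distribution cannot be cut without cutting through many cells of a random Voronoi tessellation. We obtain three results.

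1. On a log-concave mixture, instability plus the supervised nearest-neighbor error bounds the error due to splitting components, up to a factor and a sampling term (Theorem 1). The factor is one for Gaussian components of high effective rank.
2. A rule combining the grouping penalty with a sufficiently large multiple of instability competes with the best candidate, up to a factor and the same remainders (Theorem 2).
3. Among $m$ draws from a log-concave density $\rho$ on $\mathbb R^p$, two points $x,y$ have different nearest neighbors with probability at most $10(m\|\rho\|_\infty)^{1/p}\|x-y\|$ (Proposition 1). This controls the factors above in every dimension.

To our knowledge, these are the first finite-sample guarantees for stability-based selection that concern the latent labels and hold for arbitrary algorithms. In particular, they apply to the local solutions computed by DC-ADMM.

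Section 2 defines the criterion. Section 3 gives the theory and examples, and Section 4 discusses limitations. Appendices A and B contain the statistical and geometric proofs.

## 2. New Criterion

### 2.1 Nearest-Neighbor Instability

Split $2n$ observations at random into a training half and a test half. Let $a=1,\dots,M$ index the candidates, for example DC-ADMM on a grid of values of $(\lambda,\tau)$. Run each candidate separately on both halves. Write $\mathcal C_a$ for its partition of the test half, and $|\mathcal C_a|$ for the number of clusters.

Without looking at the data, choose $B$ disjoint blocks of $m\ge2$ training points, where $mB\le n$. Give each test point the training cluster of its Euclidean nearest neighbor in block $b$. This defines a predicted partition $\mathcal C_{a,b}$ of the test half. The case $B=1$, $m=n$ is the prediction scheme of Wu et al. (2016). Using several blocks improves the dependence on the confidence level.

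A *matching* between two partitions is a one-to-one pairing of some of their clusters. A point is *covered* if its two clusters are paired. The misclustering distance $d(\mathcal C,\mathcal C')$ is the smallest possible fraction of uncovered points, and is a metric. Like Lange et al. (2004), we use it to measure instability:

$$I_a=\frac1B\sum_{b=1}^B d(\mathcal C_a,\mathcal C_{a,b}),\qquad U_a=I_a+\frac{|\mathcal C_a|\log n}{n}.$$

### 2.2 Selection of the Tuning Parameters

A candidate that always merges the same two components can be perfectly stable. We therefore reward separation through

$$J(\mathcal C)=1-\sum_{C\in\mathcal C}(|C|/n)^2 .$$

This is the fraction of ordered pairs in different clusters, which is $2/n^2$ times the $L_0$ grouping penalty.

> **Algorithm 1: Selection by grouping and stability**
>
> **Input:** $2n$ observations, $M$ candidates, block parameters $m,B$, and a weight $\kappa$.
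>
> 1. Split the data and find each test point's nearest neighbor in each block.
> 2. Run every candidate on both halves, and compute $J(\mathcal C_a)$ and $U_a$.
> 3. Choose $\hat a$ maximizing $J(\mathcal C_a)-\kappa U_a$.
>
> **Output:** the candidate $\hat a$ and the partition $\mathcal C_{\hat a}$.

The neighbor search costs $O(pnmB)$ and is shared by all candidates.

## 3. Theory

### 3.1 Model and Assumptions

**Assumption (A0):** The pairs $(x_i,z_i)$ are independent and identically distributed. The unobserved label $z_i$ equals $k\in\{1,\dots,K\}$ with probability $\pi_k>0$, and then $x_i\sim P_k$. The candidates are fixed in advance. Each run uses only its own half of the data and, possibly, independent random numbers.

This is our only assumption on the algorithms. The next assumption concerns one component at a time.

**Assumption (A1):** Each $P_k$ has a density and is carried by an open set $\Omega_k$. There are constants $\psi_k,L_k>0$ such that:

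(a) $\psi_k\inf_c\int|h-c|\,dP_k\le\int\|\nabla h\|\,dP_k$ for every bounded, locally Lipschitz $h$ on $\Omega_k$;

(b) if $j\le m$ and the segment $[x,y]$ lies in $\Omega_k$, then $x$ and $y$ have different nearest neighbors among $j$ independent draws from $P_k$ with probability at most $L_k\|x-y\|$.

Put $\gamma=\max_kL_k/\psi_k$. Section 3.4 shows that every log-concave density satisfies (A1), and bounds $\gamma$.

Let $\mathcal C^*=\{C_1^*,\dots,C_K^*\}$ be the true partition of the test half. The *splitting error* of a partition is

$$\operatorname{sp}(\mathcal C)=1-\frac1n\sum_{k=1}^K\max_{C\in\mathcal C}|C\cap C_k^*| .$$

It is zero exactly when every cluster is a union of true clusters. Let $\hat\varepsilon$ be the fraction of test points whose nearest neighbor has a different true label, averaged over blocks. This is the test error of the supervised nearest-neighbor classifier, and it does not depend on the candidates.

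### 3.2 Instability Bounds the Splitting Error

For $0<\delta<1$, set

$$A=c_0(1+\gamma)(M/\delta)^{4/B},\qquad \xi=\hat\varepsilon+\frac{\log(M/\delta)}n,$$

where $c_0$ is an absolute constant ($4\cdot10^4$ suffices). If $B\ge\log(M/\delta)$, then $A\le e^4c_0(1+\gamma)$.

**Theorem 1** *Assume (A0) and (A1).*

*(A) With probability at least $1-\delta$, all candidates satisfy*

$$\operatorname{sp}(\mathcal C_a)\le A\,(U_a+\xi).\tag{1}$$

*(B) If candidate $a$ returns at most $r$ clusters, then*

$$E\big[\operatorname{sp}(\mathcal C_a)-I_a-\hat\varepsilon\big]_+\le\sqrt r\,\big(4\gamma^2+K/n\big)^{1/4}.\tag{2}$$

Part (A) is multiplicative, so it remains informative for very small errors. Part (B) has leading constant one and is useful when $\gamma$ is small.

Both parts transfer to the adjusted Rand index (ARI) used by Wu et al. (2016). Let $B=1$, and let $\omega_\alpha$ be the fraction of test points in clusters of $\mathcal C_a$ with fewer than $\alpha n$ members. Whenever the index is defined,

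$$I_a\le\omega_\alpha+\frac2\alpha\big\{1-\operatorname{ARI}(\mathcal C_a,\mathcal C_{a,1})\big\}.\tag{3}$$

The idea that expansion turns consistency of labels into accuracy appears in the analysis of self-training by Wei et al. (2021). They work with prescribed input transformations and a function class of controlled complexity. Here the neighborhoods come from the sample, and the partitions may depend on their halves in any way.

### 3.3 An Oracle Inequality

Define the loss of candidate $a$ by

$$R_a=d(\mathcal C_a,\mathcal C^*)+\frac1B\sum_b d(\mathcal C_{a,b},\mathcal C^*)+\frac{|\mathcal C_a|\log n}n .$$

The first two terms are its in-sample and out-of-sample misclustering errors. Put $R=\min_aR_a$ and $\hat\pi=\min_k|C_k^*|/n$.

**Theorem 2** *Assume (A0) and (A1), and let $\kappa\ge4A$. With probability at least $1-\delta$, the following statements all hold.*

*(A) (Pairwise error) The partitions $\mathcal C_{\hat a}$ and $\mathcal C^*$ disagree on at most a fraction $3\kappa(R+\xi)$ of ordered pairs.*

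*(B) (Misclustering error) If $\kappa(R+\xi)<\hat\pi^2$, then*

$$d(\mathcal C_{\hat a},\mathcal C^*)\le3A(R+\xi),\qquad R_{\hat a}\le9A\big(\min_aR_a+\xi\big).$$

*(C) (Number of clusters) In addition to the condition in (B), suppose that $\hat\varepsilon=0$, that some candidate clusters both halves correctly, and that $\kappa>6A\{K+\log(M/\delta)/\log n\}$. Then $|\mathcal C_{\hat a}|=K$.*

Thus one accurate candidate suffices, however the others behave. The bound in (B) does not depend on $\kappa$ within the permitted range. Part (A) also bounds $|J(\mathcal C_{\hat a})-J(\mathcal C^*)|$, so the rule estimates the constraint level that Wu et al. (2016) assumed known.

### 3.4 Examples: Log-Concave, Gaussian and Non-convex Clusters

For a component with covariance $\Sigma$, let $\sigma_1^2\ge\dots\ge\sigma_p^2>0$ be the eigenvalues, and let $\nu=\sum_j\sigma_j^4/\sigma_1^4$ be the effective rank. The letter $c$ denotes positive absolute constants.

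**Proposition 1** *Let $\rho$ be a log-concave density on $\mathbb R^p$, and let $\rho_V$ be its marginal on any subspace $V$ of dimension $\ell\ge1$. For all $x,y\in\mathbb R^p$, the probability that $x$ and $y$ have different nearest neighbors among $m$ independent draws from $\rho$ is at most*

$$10\,(m\|\rho_V\|_\infty)^{1/\ell}\,\|x-y\| .$$

**Proposition 2** *A component satisfies (A1) in each of the following cases.*

*(A) It has a log-concave density. Then*

$$L/\psi\le c\sqrt{\log(p+1)}\,\min_{1\le\ell\le p}m^{1/\ell}\sigma_1/\sigma_\ell .$$

*For a Gaussian, $c\sqrt{\log(p+1)}$ can be replaced by $5$.*

*(B) It is Gaussian with $\nu\ge256\log m$. Then $L/\psi\le c(\log m/\nu)^{1/4}$.*

*(C) Its density is bounded above and away from zero on a bounded connected Lipschitz domain, and vanishes elsewhere. Then $L/\psi\le Cm^{1/p}$, where $C$ depends on the component.*

Suppose the leading $\lceil\log m\rceil$ eigenvalues of each component are comparable. Then (A) gives $\gamma=O(\sqrt{\log(p+1)})$, and $\gamma=O(1)$ for Gaussians. Different components may have unrelated scales. The truncated Gaussians of Wu et al. (2016) also fall under (A).

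In high dimension, the original prediction scheme works with a fixed weight.

**Corollary 1** *Assume (A0), take $B=1$ and $m=n\to\infty$, and fix $K$, $M$ and the mixing weights. Suppose the components are Gaussian with $\min_k\nu_k/\log n\to\infty$, and the candidates return boundedly many clusters. Then*

$$\operatorname{sp}(\mathcal C_a)\le I_a+\hat\varepsilon+o_P(1)\quad\text{for every }a.$$

*If also $R+\hat\varepsilon\to0$ in probability, then $d(\mathcal C_{\hat a},\mathcal C^*)\to0$ in probability for every fixed $\kappa>2$.*

For Gaussians with common covariance $\Sigma$ and means at least $\Delta$ apart,

$$E\hat\varepsilon\le e^{-m\min_k\pi_k}+3m\exp\big\{-c\min(\Delta^2/\sigma_1^2,\ \Delta^4/\|\Sigma\|_F^2)\big\}.\tag{4}$$

The components may therefore overlap. For non-convex clusters, we obtain a guarantee for tuned PRclust.

**Corollary 2** *Assume (A0) for a fixed mixture of components as in Proposition 2(C), with disjoint closed supports and distinct means. Fix $\tau_0>0$ smaller than all distances between supports and between means. Let the candidates be DC-ADMM, started at $\mu_i=x_i$ with convex subproblems solved exactly, on a grid of at most $n$ pairs. Suppose the grid contains $(\lambda,\tau_0)$ with $\lambda\ge n\max_k\operatorname{diam}\Omega_k$.*

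*Take $m=\lceil\log^2n\rceil$, $B=\lceil2\log n\rceil$ and $\kappa=\sqrt n$. With probability tending to one, Algorithm 1 returns exactly $K$ clusters and misclusters $O((\log n)^{1+2/p})$ test points.*

### 3.5 Limits of the Bounds

Let the only candidate cluster by the sign of the first coordinate.

*The factor $m^{1/p}$ is necessary.* Let $K=1$, with the uniform distribution on the unit ball and $p\ge2$. The splitting error tends to $1/2$, whereas

$$EI_a\le4m^{-1/p}.\tag{5}$$

*Nearest centroids cannot replace nearest neighbors.* Let the distribution be $N(0,\mathbb I_p)$ with $\log n\ll p\ll n$. The two training centroids converge at rate $\sqrt{p/n}$, so nearest-centroid instability tends to zero. By (2) and Proposition 2(B), nearest-neighbor instability is at least $1/2-o_P(1)$.

*The term $\hat\varepsilon$ cannot be dropped.* Take $m=n$, and mix the last distribution equally with $N(\pm e_1,\sigma^2\mathbb I_p)$, where $\sigma\to0$ sufficiently fast. Points of the wide component have squared distance $(2+o_P(1))p$ from each other and $(1+o_P(1))p$ from the narrow components. Their predicted labels therefore follow the sign of the first coordinate. Both $I_a$ and $\gamma$ tend to zero, but the splitting error tends to $1/6$.

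## 4. Discussion

Under (A1), and when the supervised classifier is accurate, nearest-neighbor instability detects split components and the grouping penalty detects merged ones. Together they give a form of cross-validation for clustering that needs no analysis of the algorithm being tuned.

There are several limitations. The constant $c_0$ is far too large for numerical use. Theorem 2 needs a weight that dominates $1+\gamma$, so a user must bound the elongation of a cluster or let $\kappa$ grow. The guarantees concern the test half and do not assert exact recovery. They justify Algorithm 1, not the rule that simply maximizes stability. Finally, they are uninformative when $\hat\varepsilon$ is large. For unit spherical Gaussians, (4) requires $\Delta^2$ of order at least $\sqrt p$. Combining the criterion with dimension reduction is a natural next step.

## Appendix A.

We use two facts that follow from considering the covered points of an optimal matching. First, $\operatorname{sp}(\mathcal C)\le\operatorname{sp}(\mathcal C')+d(\mathcal C,\mathcal C')$. Second, $\mathcal C$ and $\mathcal C'$ disagree on at most a fraction $2d(\mathcal C,\mathcal C')$ of ordered pairs, so $|J(\mathcal C)-J(\mathcal C')|\le2d(\mathcal C,\mathcal C')$.

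Let $P$ be the law of $(x,z)$, and $P_n$ its empirical law on the test half. A finite-valued function $g(x,k)$ induces a partition of the test half, also written $g$. Its population splitting error is

$$\operatorname{sp}_P(g)=\sum_k\pi_k\big\{1-\max_jP_k(g(\cdot,k)=j)\big\}.$$

A block $\mathcal Z$ divides each set $\mathbb R^p\times\{k\}$ into *cells*, according to the nearest point of $\mathcal Z$ with true label $k$. Ties are broken by index. If the block has no point with label $k$, there is one cell. Define

$$e(g,\mathcal Z)=\min\{P(\tilde g\ne g):\tilde g\text{ is constant on each cell}\}.$$

The next lemma adapts the conductance argument of Lovász and Simonovits (1993).

**Lemma 1.** *For fixed $g$ and $0<q<1$, the event $G=\{e(g,\mathcal Z)<q\operatorname{sp}_P(g)/(2+8\gamma)\}$ has probability less than $q$.*

**Proof of Lemma 1.** Suppose $\Pr(G)\ge q$. Let $\tilde g$ be the minimizer that gives each cell its most probable value of $g$, with ties broken in a fixed order. Fix $k$ and put

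$$h_j(x)=\Pr(\tilde g(x,k)=j\mid G),\qquad e_k=\int\{1-h_{g(x,k)}(x)\}\,dP_k(x).$$

By (A1)(b), each $h_j$ is locally Lipschitz with constant $L_k/q$.

Let $\phi_j=\{1-4(1-h_j)^2\}_+$. The sets $\{\phi_j>0\}=\{h_j>1/2\}$ are disjoint, and on the $j$th set $h_j\ge h_{g(x,k)}$. Hence, almost everywhere,

$$\sum_j\|\nabla\phi_j(x)\|\le(8L_k/q)\{1-h_{g(x,k)}(x)\}.$$

By disjointness, there is an index $j_0$ such that zero is a median of $\phi_j$ for every $j\ne j_0$. Then (A1)(a) gives $\sum_{j\ne j_0}\int\phi_j\,dP_k\le8\gamma e_k/q$.

Also $1\le\phi_j+2(1-h_j)$. Integrating over $\{g(\cdot,k)=j\}$ and summing over $j\ne j_0$ yields

$$P_k(g(\cdot,k)\ne j_0)\le(2+8\gamma/q)e_k .$$

Since $\sum_k\pi_ke_k=E[e(g,\mathcal Z)\mid G]$, we obtain

$$\operatorname{sp}_P(g)\le\frac{2+8\gamma}qE[e(g,\mathcal Z)\mid G]<\operatorname{sp}_P(g),$$

a contradiction. ■

**Proof of Theorem 1.** Fix a candidate and write $\mathcal C=\mathcal C_a$. Let $X$ and $Y$ denote the training and test halves, including their labels and the random numbers used on them. Number the training clusters within $\{1,\dots,n\}$.

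Let $g_b(x,k)$ be the training cluster of the point nearest to $x$ among those in block $\mathcal Z_b$ with true label $k$. If there is no such point, set $g_b(x,k)=1$. This function depends only on $X$ and is constant on cells. It agrees with the actual prediction at every test point whose nearest neighbor has the correct true label. Therefore

$$D:=\frac1B\sum_bd(\mathcal C,g_b)\le I_a+\hat\varepsilon.\tag{6}$$

*Part (A).* Set $\alpha=(\delta/M)^2$ and

$$q=\frac14\Big(\frac\alpha{3B}\Big)^{2/B},\quad Q=\frac{2+8\gamma}q,\quad u=\log\frac{3B^2}\alpha,\quad\eta=\frac{3|\mathcal C|\log n+u}n .$$

Let $\mathcal E(X,Y)$ be the event $\operatorname{sp}(\mathcal C)>18Q(D+\eta)$. Introduce an independent copy $X'$ of $X$, with corresponding $g'_b$ and $D'$. Conditioning on $Y$ and applying Jensen's inequality gives

$$\Pr\{\mathcal E(X,Y)\}^2\le\Pr\{\mathcal E(X,Y)\cap\mathcal E(X',Y)\}.\tag{7}$$

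We claim that each of the following statements fails with probability at most $\alpha/3$.

(i) For every $b'$, at least half of the blocks of $X$ satisfy $e(g'_{b'},\mathcal Z_b)\ge\operatorname{sp}_P(g'_{b'})/Q$.

(ii) For every $b'$, $\operatorname{sp}(g'_{b'})\le2\operatorname{sp}_P(g'_{b'})+u/n$.

(iii) For all $b,b'$, all $r\ge1$, and all matchings $\Pi\subset\{1,\dots,n\}^2$ with at most $r$ pairs,

$$P\{(g'_{b'},g_b)\notin\Pi\}\le2P_n\{(g'_{b'},g_b)\notin\Pi\}+\frac{2(3r\log n+u)}n .$$

For (i), condition on $X'$. The blocks of $X$ are independent, so Lemma 1 bounds the failure probability by $B2^Bq^{B/2}=\alpha/3$.

For (ii) and (iii), condition on $X$ and $X'$. A binomial variable $N$ satisfies each of $N\le2EN+t$ and $N\ge EN/2-t$ with probability at least $1-e^{-t}$, by Markov's inequality applied to $e^{\pm N}$. For (ii), apply the first bound to the number of test points at which $g'_{b'}$ differs from its most probable value in their component. For (iii), the empty matching is trivial, and there are at most $n^{2r}$ others. The failure probability is thus at most $B^2e^{-u}\sum_{r\ge1}n^{-r}\le\alpha/3$. This proves the claim.

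Suppose (i)–(iii) hold. Choose $b'$ such that $g'=g'_{b'}$ satisfies $d(\mathcal C,g')\le D'$. Compose the optimal matchings from $g'$ to $\mathcal C$ and from $\mathcal C$ to $g_b$. The result $\Pi$ has at most $|\mathcal C|$ pairs and leaves at most a fraction $D'+d(\mathcal C,g_b)$ uncovered. Relabeling $g_b$ through $\Pi$ gives a function constant on cells. Hence (iii) implies

$$e(g',\mathcal Z_b)\le2\{D'+d(\mathcal C,g_b)+\eta\}.$$

Averaging over $b$ and using (i) gives $\operatorname{sp}_P(g')\le4Q(D+D'+\eta)$. By (ii),

$$\operatorname{sp}(\mathcal C)\le D'+\operatorname{sp}(g')\le9Q(D+D'+\eta).$$

This excludes the intersection in (7), so $\Pr\{\mathcal E(X,Y)\}\le\sqrt\alpha=\delta/M$.

Finally, $1/q\le36(M/\delta)^{4/B}$ and $n\eta\le7|\mathcal C|\log n+2\log(M/\delta)$. Inequality (6) and a union bound over candidates give (1).

*Part (B).* Fix $b$ and a component $k$ with $n_k=|C_k^*|>0$. Let $w_{lj}$ be the fraction of $C_k^*$ that lies in the $l$th cluster $C_l$ of $\mathcal C$ and has $g_b=j$. Write $w_{l\cdot}$ and $w_{\cdot j}$ for the margins, and put

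$$\Delta_{lj}=w_{lj}-w_{l\cdot}w_{\cdot j},\qquad T_k=\sum_l\Big(\sum_j\Delta_{lj}^2\Big)^{1/2}.$$

Any matching covers at most a fraction $\max_lw_{l\cdot}+T_k$ of $C_k^*$. Therefore

$$\operatorname{sp}(\mathcal C)-d(\mathcal C,g_b)\le\sum_k(n_k/n)T_k.\tag{8}$$

Let $N(x,y)=\Pr\{g_b(x,k)=g_b(y,k)\}$. This is a deterministic function, locally $L_k$-Lipschitz in $x$. By Cheeger's inequality, (A1)(a) implies $\operatorname{Var}_{P_k}h\le4\psi_k^{-2}\int\|\nabla h\|^2dP_k$. Consequently the matrix

$$\tilde N_{ii'}=N(x_i,x_{i'})-\int N(x,x_{i'})\,dP_k(x),\qquad i,i'\in C_k^*,$$

satisfies $E\|\tilde N\|_F^2\le4\gamma^2n_k^2+n_k$, conditionally on the true test labels.

Let $v_l$ have entries $1\{i\in C_l\}-w_{l\cdot}$ for $i\in C_k^*$. It depends only on $Y$, its entries sum to zero, and $\|v_l\|^2\le n_kw_{l\cdot}$. It follows that

$$E\Big[\sum_j\Delta_{lj}^2\,\Big|\,Y\Big]=\frac{v_l^{\top}\tilde Nv_l}{n_k^2}\le\frac{w_{l\cdot}\|\tilde N\|_F}{n_k}.$$

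Since $\sum_l\sqrt{w_{l\cdot}}\le\sqrt r$, Jensen's inequality bounds the mean of $T_k$, given the labels, by $\sqrt r(4\gamma^2+1/n_k)^{1/4}$. Apply Jensen's inequality again with the weights $n_k/n$ in (8), average over $b$, and use (6). ■

**Proof of Theorem 2.** Work on the event (1). Write $\hat s=\operatorname{sp}(\mathcal C_{\hat a})$ and $\hat U=U_{\hat a}$.

Assign each true cluster to a cluster of $\mathcal C_{\hat a}$ containing the largest share of it. Let $\bar{\mathcal C}$ merge the true clusters that have the same assignment. Then $d(\mathcal C_{\hat a},\bar{\mathcal C})\le\hat s$. The fraction of ordered pairs on which $\bar{\mathcal C}$ and $\mathcal C^*$ disagree is $\Gamma=J(\mathcal C^*)-J(\bar{\mathcal C})$. It is either zero or at least $2\hat\pi^2$.

Every candidate has $U_a\le R_a$ and $J(\mathcal C_a)\ge J(\mathcal C^*)-2R_a$. On the other hand, $J(\mathcal C_{\hat a})\le J(\mathcal C^*)-\Gamma+2\hat s$. Optimality of $\hat a$ gives

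$$\Gamma+\kappa\hat U\le(2+\kappa)R+2\hat s.\tag{9}$$

Substituting $\hat s\le A(\hat U+\xi)$ and using $\kappa\ge4A\ge4$, we get $\Gamma+\kappa\hat U/2\le\kappa(3R+\xi)/2$. Hence

$$\hat U\le3R+\xi,\qquad\hat s\le3A(R+\xi),\qquad\Gamma\le\tfrac32\kappa(R+\xi).$$

The pairwise error is at most $\Gamma+2\hat s$, which proves (A).

Under the condition in (B), $\Gamma<2\hat\pi^2$, so $\bar{\mathcal C}=\mathcal C^*$. Thus $d(\mathcal C_{\hat a},\mathcal C^*)\le\hat s$ and $R_{\hat a}\le2\hat s+\hat U$, which proves (B). It also follows that $|\mathcal C_{\hat a}|\ge K$.

In (C), the correct candidate has $J(\mathcal C_a)=J(\mathcal C^*)$ and $U_a=R_a=K\log n/n$. Comparing $\hat a$ with it gives

$$\kappa\hat U\le\kappa K\log n/n+2\hat s<\kappa(K+1)\log n/n .$$

Therefore $|\mathcal C_{\hat a}|\le K$. ■

**Proof of Corollary 1.** Proposition 2(B) gives $\gamma\to0$, so (2) proves the first claim. Inequality (9) holds for every $\kappa>0$. It now gives $\Gamma+(\kappa-2)\hat U=o_P(1)$, and hence $\hat s=o_P(1)$. Since $\hat\pi\to\min_k\pi_k>0$, we have $\Gamma=0$ with probability tending to one. ■

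**Proof of Corollary 2.** Cover each $\Omega_k$ by finitely many nonempty open subsets of diameter less than $\tau_0/2$. With probability tending to one, the test half and every block meet all these sets, and the sample means of the true clusters in each half are more than $\tau_0$ apart. Then $\hat\varepsilon=0$. Moreover, in either half, the graph joining points at distance less than $\tau_0$ has the true clusters as its connected components.

The first DC subproblem minimizes $\frac12\sum\|x_i-\mu_i\|^2+\lambda\sum\|\mu_i-\mu_j\|$, with the second sum over the edges of this graph. The cluster means are optimal if the residuals can be routed as vector flows of norm at most $\lambda$ along the edges. Routing along spanning trees gives norms at most $n\max_k\operatorname{diam}\Omega_k\le\lambda$. The next subproblem penalizes exactly the pairs within true clusters and has the same solution. This candidate is therefore correct on both halves.

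Apply Theorem 2 with $\delta=1/n$. Proposition 2(C) gives $A=O((\log n)^{2/p})$, and $R+\xi=O(\log n/n)$. All conditions hold for large $n$. ■

**Proof of (3).** Let $C(i)$ and $C'(i)$ be the clusters of point $i$ in $\mathcal C_a$ and $\mathcal C_{a,1}$. Call $i$ good if $|C(i)\triangle C'(i)|<|C(i)|/2$. The intersection is then a strict majority of both clusters, so a single matching covers all good points. Every other point with $|C(i)|\ge\alpha n$ has at least $\alpha n/2$ partners on which the partitions disagree. The fraction of disagreeing ordered pairs is at most one minus the Rand index, which is at most $1-\operatorname{ARI}$. ■

**Proof of (4).** A block misses a given component with probability at most $e^{-m\min_k\pi_k}$. Otherwise, compare one block point from the test point's component with a block point from another component. The difference of their squared distances to the test point is

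$$\|v\|^2+2\langle v,\zeta-\zeta'\rangle+\|\zeta-\zeta'\|^2-\|\zeta-\zeta''\|^2,$$

where $\|v\|\ge\Delta$ and $\zeta,\zeta',\zeta''$ are independent $N(0,\Sigma)$. If this is nonpositive, one of the three random terms deviates from its mean by at least $\|v\|^2/3$ in the unfavorable direction.

The linear term has a Gaussian tail. Each quadratic term has a one-sided deviation above $4\|\Sigma\|_F\sqrt t+4\sigma_1^2t$ with probability at most $e^{-t}$ (Laurent and Massart, 2000). A union bound over the block gives (4). ■

**Proof of (5).** A ball of radius $t\le2$ centered in the unit ball has probability at least $(t/2)^p$. The nearest neighbor $x'$ of a test point $x$ therefore satisfies $E[\|x-x'\|\mid x]\le2m^{-1/p}$. By rotation invariance, their first coordinates differ in sign with probability $E\angle(x,x')/\pi$. Now use $\angle(x,x')\le\pi\|x-x'\|/\|x\|$ and $E\|x\|^{-1}=p/(p-1)\le2$. ■

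## Appendix B.

Let $Z$ have density $\rho$. For a center $x$ and a unit vector $v$, put

$$S=\|Z-x\|^2/2,\qquad W=\langle Z-x,v\rangle .$$

Let $F$ and $f$ be the distribution function and density of $S$, and let $\beta=f/F$. Write $E_s$ and $\operatorname{Var}_s$ for moments conditional on $S=s$, and let $W'$ be a conditionally independent copy of $W$.

**Lemma 2.** *For $m\ge2$, define*

$$\Phi(x,v)=\binom m2\int_0^\infty(1-F(s))^{m-2}f(s)^2\,E_s|W-W'|\,ds.\tag{10}$$

*The points $x$ and $x+Tv$ have different nearest neighbors among $m$ draws from $\rho$ with probability at most $\int_0^T\Phi(x+tv,v)\,dt$.*

**Proof of Lemma 2.** If the neighbors differ, some pair of sample points ties for nearest at some $x_t=x+tv$, $0\le t\le T$. For almost every $(z_1,z_2)$, there is a unique $t=t(z_1,z_2)$ with $\|z_1-x_t\|=\|z_2-x_t\|$. Implicit differentiation gives

$$\|\nabla_{z_2}t\|=\frac{\|z_2-x_t\|}{|\langle z_2-z_1,v\rangle|}.$$

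Let $F_t$ denote $F$ with center $x_t$, and let $\mathcal H$ be surface measure. By the coarea formula, the first two sample points tie for nearest on the segment with probability

$$\int_0^T\!\!\int\rho(z_1)\big\{1-F_t(\tfrac12\|z_1-x_t\|^2)\big\}^{m-2}\!\!\int_{\|z_2-x_t\|=\|z_1-x_t\|}\!\!\frac{|\langle z_2-z_1,v\rangle|\,\rho(z_2)}{\|z_2-x_t\|}\,d\mathcal H(z_2)\,dz_1\,dt .$$

On the sphere $S=s$, the measure $\rho(z)\|z-x_t\|^{-1}d\mathcal H(z)$ equals $f(s)$ times the conditional law of $Z$. Disintegrate $z_1$ in the same way and sum over pairs. ■

We use the theorem of Prékopa (1973) that marginals of log-concave functions are log-concave. We also use the fact that a log-concave law satisfies $P((G+G')/2)^2\ge P(G)P(G')$ for compact sets $G,G'$.

The first part of the next lemma uses a second variation, in the spirit of Colesanti (2008). The second uses the midpoint argument of Arias-de-Reyna et al. (1998).

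**Lemma 3.** *Let $\rho$ be smooth, positive and log-concave, and let $V$ be a subspace of dimension $\ell$. For all $x$, $v$ and $s>0$,*

$$\operatorname{Var}_sW\le\frac1{\beta(s)},\qquad\beta(s)\le20\pi e\Big(\frac{\|\rho_V\|_\infty}{F(s)}\Big)^{2/\ell}.\tag{11}$$

**Proof of Lemma 3.** Take $x=0$. For $a\in\mathbb R$, put $Q_a(s)=f(s)E_s(W-a)^2$ and

$$H(t,s)=\Pr\{\|Z-tv\|^2/2+at\le s\}=\Pr\{S-t(W-a)+t^2/2\le s\}.$$

The constraint is jointly convex in $(Z,t)$, so $H$ is log-concave in $t$. It is smooth near $(0,s)$, and

$$\partial_tH(0,s)=f(s)(E_sW-a),\qquad\partial_t^2H(0,s)=Q_a'(s)-f(s).$$

To check these identities, take a test function $\varphi\in C_c^\infty(0,\infty)$. The first two derivatives of $\int\varphi(s)H(t,s)\,ds$ at $t=0$ are $E[\varphi(S)(W-a)]$ and $-E[\varphi'(S)(W-a)^2+\varphi(S)]$. Integration by parts gives the identities.

At $a=E_sW$ the first derivative vanishes, so log-concavity gives $Q_a'(s)\le f(s)$. At the same value of $a$, we have $\partial_aQ_a(s)=0$. The chain rule therefore gives

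$$\frac d{ds}\{f(s)\operatorname{Var}_sW\}\le f(s).$$

Since $f(s)\operatorname{Var}_sW\le2sf(s)=O(s^{p/2})$ as $s\to0$, integration proves the first inequality.

The function $F$ is also log-concave, so

$$F(s-y)\le F(s)e^{-\beta(s)y},\qquad y\ge0.\tag{12}$$

Fix $s$, write $\beta=\beta(s)$, and let $w$ be a median of $W$ given $S\le s$. Consider the subsets $\{W\le w\}$ and $\{W\ge w+t\}$ of the ball $\{S\le s\}$. By the parallelogram identity, their midpoints satisfy $S\le s-t^2/8$. By (12), the product of their probabilities is at most $F(s)^2e^{-\beta t^2/4}$. Treating the lower tail in the same way gives

$$\Pr(|W-w|\ge t\mid S\le s)\le4e^{-\beta t^2/4}.$$

Integrating the minimum of this bound and one, we obtain

$$\operatorname{Var}(W\mid S\le s)\le4(1+\log4)/\beta\le10/\beta$$

for every direction $v$.

Given $S\le s$, the projection of $Z$ on $V$ has density at most $\|\rho_V\|_\infty/F(s)$. Its entropy is thus at least $\log\{F(s)/\|\rho_V\|_\infty\}$. By the variance bound, its entropy is at most the Gaussian value $(\ell/2)\log(20\pi e/\beta)$. This proves the second inequality. ■

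**Proof of Proposition 1.** The case $m=1$ is trivial. Convolution with a small Gaussian preserves log-concavity, does not increase $\|\rho_V\|_\infty$, and approximates $\rho$ in total variation. We may therefore assume that $\rho$ is smooth and positive.

Let $U$ have density $m(m-1)u(1-u)^{m-2}$ on $(0,1)$, and define $s_U$ by $F(s_U)=U$. Then $EU^{-1}=m$, so $EU^{-1/\ell}\le m^{1/\ell}$.

By (11), $E_s|W-W'|\le\sqrt{2/\beta(s)}$. Substituting this in (10) gives

$$\Phi(x,v)\le E\sqrt{\beta(s_U)/2}\le\sqrt{10\pi e}\,\|\rho_V\|_\infty^{1/\ell}\,EU^{-1/\ell}\le10(m\|\rho_V\|_\infty)^{1/\ell}.\tag{13}$$

Now apply Lemma 2. ■

**Proof of Proposition 2.** All the bounds increase with $m$, so it suffices to consider exactly $m$ draws.

*Part (A).* We use two published results about log-concave densities.

- Condition (A1)(a) holds on $\mathbb R^p$ with $1/\psi\le c\sigma_1\sqrt{\log(p+1)}$ (Klartag, 2023).
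- A log-concave density $g$ on $\mathbb R^\ell$ satisfies $\|g\|_\infty^{1/\ell}(\det\operatorname{Cov}g)^{1/(2\ell)}\le c$ (Klartag and Lehec, 2025, with the reduction of Ball, 1988).

Let $V$ be spanned by the leading $\ell$ eigenvectors. The second result gives $\|\rho_V\|_\infty^{1/\ell}\le c/\sigma_\ell$, and Proposition 1 applies. For a Gaussian, use instead $1/\psi=\sigma_1\sqrt{\pi/2}$ and $\|\rho_V\|_\infty^{1/\ell}\le1/(\sqrt{2\pi}\,\sigma_\ell)$.

*Part (B).* Rescale so that $\sigma_1=1$. Fix $x$ and $s$, and put $\Lambda(t)=\log Ee^{t(s-S)}$ for $t\ge0$. Under the tilt $e^{-tS}$, the vector $Z$ is Gaussian with covariance eigenvalues $\sigma_j^2/(1+t\sigma_j^2)$. Since $\Lambda''(t)$ is the variance of $S$ under this tilt,

$$\Lambda''(t)\ge\frac{\nu}{2(1+t)^2}.$$

Take $t=\beta(s)/2$. By (12),

$$e^{\Lambda(t)}\le1+\int_0^\infty te^{ty}F(s-y)\,dy\le2 .$$

Also $\Lambda(t/2)\ge\log F(s)$ and $\Lambda(0)=0$. Therefore

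$$\frac{\nu t^2}{8(1+t)^2}\le\Lambda(t)-2\Lambda(t/2)+\Lambda(0)\le\log\frac2{F(s)^2}.$$

Let $u_0=\sqrt2e^{-\nu/64}$. If $F(s)\ge u_0$, the last display forces $t\le1$, and then

$$\beta(s)\le12\{\log(2/F(s)^2)/\nu\}^{1/2}.$$

If $F(s)<u_0$, use (11) along the leading eigenvector to get $\beta(s)\le10e/F(s)^2$. The first inequality in (13) and Jensen's inequality now give

$$\Phi(x,v)\le c\{\log(2m^2)/\nu\}^{1/4}+c\,m^2u_0 .$$

Because $\nu\ge256\log m$, we have $m^2u_0\le\sqrt2e^{-\nu/128}\le c\nu^{-1/4}$. The result follows from Lemma 2.

*Part (C).* Condition (A1)(a) follows from the classical $L^1$ Poincaré inequality on a bounded connected Lipschitz domain $\Omega$.

Let $x\in\Omega$ and $r=\sqrt{2s}$. For $r\le\operatorname{diam}\Omega$, we have $F(s)\ge r^p/C$, $f(s)\le Cr^{p-2}$ and $|W-W'|\le2r$. For larger $r$, $f(s)=0$. Hence $f(s)E_s|W-W'|\le C'F(s)^{1-1/p}$, and (10) gives $\Phi(x,v)\le C'EU^{-1/p}\le C'm^{1/p}$. ■
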